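# The number of terms in subadditivity conditions for the multi-row master equality polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Fukasawa and Günlük proved that subadditivity conditions need exponentially many terms to guarantee validity for the master equality polyhedron with $m$ rows. We determine the required number of terms, in the worst case over the coefficient range and the right-hand side, up to a subexponential factor: it is $m^{m/2+O(m^{4/5})}$.

We first show that this number is the same with or without complementarity, and that it equals the largest size $\tau(m)$ of a minimal collection of vectors in $[-1,1]^m$ with sum in $[-1,1]^m$. We then improve both the upper and the lower bound on $\tau(m)$ for large $m$. Earlier results, even combined with the recent Euclidean Steinitz theorem, leave an exponential gap. Our bounds imply that $\tau(m)^{1/m}/\sqrt m\to1$.

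## 1 Introduction

Gomory [6] described the nontrivial facets of his master group polyhedra using subadditivity conditions with two terms. Dash, Fukasawa and Günlük [4, 5] replaced the congruences defining these polyhedra by equations. Let $m,n$ be positive integers, let $I=[-n,n]^m\cap\mathbb Z^m$, and let $r\in I$ be nonzero and nonnegative. The *master equality polyhedron* (MEP) is
$$K^m(n,r)=\operatorname{conv}\Big\{x\in\mathbb Z^I_+:\ \sum_{i\in I}i\,x_i=r\Big\}.$$
A vector $\pi\in\mathbb R^I$ satisfies *$k$-term subadditivity* if
$$\pi_{i_1}+\dots+\pi_{i_j}\ge\pi_{i_1+\dots+i_j}$$
whenever $j\le k$ and the vectors $i_1,\dots,i_j$ and their sum lie in $I$. After normalization, a nontrivial facet-defining inequality $\pi x\ge1$ satisfies these conditions for every $k$, and also satisfies [5]
$$\pi_r=1,\tag{NC1}$$
$$\pi_{-ne_j}=0\quad(j=1,\dots,m),\tag{NC2}$$
$$\pi_i+\pi_{r-i}=\pi_r\quad(i,\ r-i\in I).\tag{RCO}$$

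Let $k^*(m)$ be the least $k\ge2$ such that, for all $n$ and $r$, $k$-term subadditivity and (NC1) imply that $\pi x\ge1$ is valid for $K^m(n,r)$. Define $k^{**}(m)$ in the same way with (NC2) and (RCO) also assumed. These numbers govern the size of the subadditive linear programs used in [5] for separation.

Call a collection of $t\ge2$ vectors in $[-1,1]^m$ *minimal* if its sum lies in $[-1,1]^m$, but no proper subcollection with at least two members has its sum there. Repetitions are allowed. Let $\tau(m)$ be the largest size of a minimal collection. The main result of [5] on subadditivity is the following.

**Theorem 1.1** [5] *We have $k^*(2)=2$, $k^*(3)=4$, and $k^*(m)\ge k^{**}(m)\ge\frac38 2^m+1$ for $m\ge3$.*

The finiteness of $\tau(m)$ was left open there. Buchin, Matoušek, Moser and Pálvölgyi proved it using the Steinitz lemma, and obtained lower bounds from the matrices of Alon and Vũ [1].

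**Theorem 1.2** [3] *For all $m$, $\tau(m)<4(2m)^m$. There is $c>0$ such that $\tau(m)\ge(cm)^{m/2}$ when $m$ is a power of two, and $k^*(m)\ge(cm)^{m/4}$ when $m$ is even.*

They conjectured that $\tau(m)$ is roughly $m^{m/2}$, and recent work confirms this up to exponential factors. Han's construction of long trades in simple games yields $\tau(m)\ge2^{-m-o(m)}m^{m/2}$ for all large $m$ [8, Section 8.1]. The Euclidean Steinitz theorem in the preprint [12], inserted in the argument of [3], yields $\tau(m)\le C^mm^{m/2}$ for an absolute constant $C$. Kuhlmann, Oertel and Wengiel [11, Remark 3.5] make the corresponding deduction for minimal zero-sum sequences of integer vectors. They also construct minimal zero-sum sequences of length $2^{-o(m)}m^{m/2}$ in $\{0,\pm1\}^m$.

We show that the three quantities above coincide, and we remove the exponential gap.

**Theorem 1.3** *For every $m\ge1$, $k^{**}(m)=k^*(m)=\tau(m)$.*

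**Theorem 1.4** *For all sufficiently large $m$,*
$$m^{m/2-m^{0.525}}\ \le\ k^{**}(m)=k^*(m)=\tau(m)\ \le\ m^{m/2+34m^{4/5}}.$$
*In particular, $k^*(m)^{1/m}/\sqrt m\to1$.*

Most of the work lies in the upper bound. Sharpening the Euclidean Steinitz constant in the argument of [3] would not give it. That constant is at least $\sqrt m/2$, so the partial sums would be packed in a ball of radius at least $m/2$, whose volume exceeds $2^mm^{m/2}$ for large $m$. We instead build sets of subset sums of increasing density. The proof does not use [12].

Section 2 collects geometric tools. In Section 3 we prove Theorem 1.3. Sections 4 and 5 contain the lower and upper bounds of Theorem 1.4.

## 2 Preliminaries

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $\mathbb B$ for the Euclidean unit ball of the space under discussion, and $\operatorname{vol}$ for Lebesgue measure in that space. In dimension zero, volumes and determinants equal 1. The volume $\kappa_j$ of the $j$-dimensional unit ball satisfies $\kappa_j\le2.6^j/\sqrt{j!}$, by the duplication formula for the gamma function. In particular, $\operatorname{vol}(2\mathbb B)\le e^{14}$ in every dimension.

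Given vectors $v_i\in\mathbb R^m$ and a finite index set $S$, put
$$\sigma(S)=\sum_{i\in S}v_i,\qquad \Sigma(S)=\{\sigma(S'):S'\subseteq S\}.$$
Throughout Sections 2.2 and 5, $m$ is sufficiently large and
$$g=\lceil m^{1/5}\rceil,\qquad G=m^{2g}.$$
Thus $G$ exceeds every fixed power of $m$ that occurs below.

### 2.2 Orderings, volumes and bases

The Steinitz lemma, in the form of Grinberg and Sevastyanov [7], concerns vectors of norm at most 1 with sum zero in a $d$-dimensional normed space. It states that they can be ordered so that all partial sums have norm at most $d$.

**Lemma 2.1** *Let $u_1,\dots,u_N$ lie in a normed space of dimension at most $m$, each within distance 1 of their mean $\bar u$. Give them nonnegative weights with mean $\bar\omega$. For every integer $0\le Z\le N$ there are distinct indices $i_1,\dots,i_Z$ of total weight at most $Z\bar\omega$ such that $\|u_{i_1}+\dots+u_{i_z}-z\bar u\|\le2m$ for all $z\le Z$.*

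**Proof.** Order the vectors $u_i-\bar u$ by the Steinitz lemma. The sum over any cyclic interval has norm at most $2m$. Take a cyclic interval of length $Z$ with least weight. ∎

**Lemma 2.2** *Let $\ell\le m$ and $\ell\le N\le2\ell$, and let $b_1,\dots,b_N\in\mathbb R^\ell$ have length at most $1+1/m$. Then*
$$\operatorname{vol}\Big(\sum_i[0,b_i]+2\mathbb B\Big)\le(2m)^{N-\ell}\exp(1+8\ell^{2/3}).$$

**Proof.** By Steiner's formula for zonotopes [14], the volume is $\sum_j\kappa_j2^jV_{\ell-j}$, where $V_i$ is the sum of the $i$-dimensional volumes of the parallelepipeds spanned by $i$ of the vectors. We have $V_{\ell-j}\le e\binom N{\ell-j}\le eN^{N-\ell+j}/j!$. The volume is therefore at most
$$eN^{N-\ell}\sum_j\frac{(5.2N)^j}{(j!)^{3/2}}\le eN^{N-\ell}\Big(\sum_j\frac{(5.2N)^{2j/3}}{j!}\Big)^{3/2}\le eN^{N-\ell}\exp(8\ell^{2/3}).\qquad∎$$

**Lemma 2.3** *Let $W\subset\mathbb R^m$ be compact, and let $p:\mathbb R^m\to\mathbb R^\ell$ be a coordinate projection. Suppose that $p(W)$ lies in a translate of $Y+m^6\mathbb B$, where $Y$ is a convex body containing a ball of radius $m^8$. If $R=[-P,P]^\ell$ with $0<P\le2m^5$, then for some $z$,*
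$$\operatorname{vol}\big(W\cap p^{-1}(z+R)\big)\ge\frac{\operatorname{vol}(W)\operatorname{vol}(R)}{e\operatorname{vol}(Y)}.$$

**Proof.** The integral of the left side over $z$ is $\operatorname{vol}(W)\operatorname{vol}(R)$. The integrand vanishes outside $p(W)+R$, which lies in a translate of $(1+1/m)Y$. ∎

The next lemma is a measure version of the deletion–contraction argument relating subset sums to independent sets. For graphs, this relation is the equality between the numbers of score vectors and forests; see [10]. If the vectors $v_i$, $i\in B$, are linearly independent, let $\Lambda_B$ be the lattice they generate. Let $\mu_B(U)$ be the measure of the image of $U$ in $\mathbb R^m/\Lambda_B$, normalized to agree locally with Lebesgue measure.

**Lemma 2.4** *For every compact $U\subset\mathbb R^m$ and finite index set $F$,*
$$\operatorname{vol}(U+\Sigma(F))\ge\sum_{B\subseteq F\text{ independent}}\mu_B(U).$$

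**Proof.** We show by induction on $|F|$ that, for every independent $B_0$ disjoint from $F$,
$$\mu_{B_0}(U+\Sigma(F))\ge\sum_{B\subseteq F:\ B_0\cup B\text{ independent}}\mu_{B_0\cup B}(U).$$
This is clear for $F=\emptyset$. Otherwise take $i\in F$ and put $W=U+\Sigma(F\setminus\{i\})$. If $v_i$ is in the span of $\Lambda_{B_0}$, it suffices to apply induction to $F\setminus\{i\}$.

If it is not, the orbits of translation by $v_i$ in $\mathbb R^m/\Lambda_{B_0}$ are infinite, and each meets the image of $W$ in finitely many points. An orbit that meets this image contains at least one more point of the image of $W\cup(W+v_i)$. Integrating over orbits gives
$$\mu_{B_0}\big(W\cup(W+v_i)\big)\ge\mu_{B_0}(W)+\mu_{B_0\cup\{i\}}(W).$$
Apply induction to both terms. ∎

Our last tool finds a feasible basis that is only a few exchanges away from a well-conditioned one.

**Lemma 2.5** *Let $1\le\ell\le m$ and $N\le m^2$. Suppose that $u_1,\dots,u_N\in[-1,1]^\ell$ satisfy $\max_i\eta^Tu_i\ge m^{-5}\|\eta\|_\infty$ for all $\eta$. For every $f\in\mathbb R^\ell$ there are bases $\mathcal B_0,\mathcal B\subseteq\{1,\dots,N\}$ such that*

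1. *$f=\sum_{i\in\mathcal B_0}y_iu_i$ with $y\ge0$ and $\sum_iy_i\le2m^6\|f\|_\infty$;*
2. *$\sum_{i\in\mathcal B}[-u_i,u_i]\supseteq m^{-g-6}[-1,1]^\ell$;*
3. *$|\mathcal B_0\setminus\mathcal B|\le9\ell/g$.*

**Proof.** The convex hull of the $u_i$ contains the $\ell_1$-ball of radius $m^{-5}$, and hence contains $m^{-6}[-1,1]^\ell$. For $c\in[1,2]^N$, the linear program
$$\min\Big\{c^Ty:\ \sum_iy_iu_i=f,\ y\ge0\Big\}$$
therefore has value at most $2m^6\|f\|_\infty$. It has a basis that is both primal and dual feasible, and such a basis satisfies property 1. Its dual solution has $\eta^Tu_i\le c_i\le2$ for all $i$, so $\|\eta\|_\infty\le2m^5$.

Since $c_i=\eta^Tu_i$ on the basis, the set of $c$ for which a given basis arises has measure at most $(4m^5)^\ell$ times its absolute determinant. There are at most $m^{2\ell}$ bases. Some basis $\mathcal B_0$ satisfying property 1 thus has absolute determinant at least $m^{-8\ell}$.

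Start with $\mathcal B_0$. While some $u_i$ has a coordinate of absolute value greater than $m^g$ in the current basis, exchange it for the corresponding basis vector. Each exchange multiplies the absolute determinant by more than $m^g$. No determinant exceeds $m^\ell$, so the process stops after at most $9\ell/g$ exchanges, at a basis $\mathcal B$. All the $u_i$ then lie in $m^g\sum_{j\in\mathcal B}[-u_j,u_j]$, which gives property 2. ∎

## 3 Subadditivity and minimal collections

Lemma 6.1 of [5] constructs an invalid subadditive inequality from a minimal collection that satisfies additional conditions. A generic perturbation and a different choice of coefficients make those conditions unnecessary.

**Lemma 3.1** *Suppose that $[-1,1]^m$ contains a minimal collection of size $t\ge3$. Then, for some $n$ and $r$, there is a vector $\pi$ satisfying $(t-1)$-term subadditivity, (NC1), (NC2) and (RCO) such that $\pi x\ge1$ is not valid for $K^m(n,r)$.*

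**Proof.** Let the collection be $b_1,\dots,b_t$. Multiply it by a number slightly less than 1. The vectors and their sum now lie in the open cube, while all proper subsums with at least two terms remain outside the closed cube. These conditions are open. We can therefore perturb to rational vectors for which the map $c\mapsto\sum_ic_ib_i$ is injective on $\{c\in\mathbb Z^t_+:\|c\|_1\le t\}$, since this excludes only finitely many proper subspaces.

Reflect coordinates and multiply by a common denominator $n$. We obtain $b_i\in I$ whose sum $r\in I$ is nonzero and nonnegative. For $u\in\mathbb Z^m$ define
$$d(u)=\frac1{t+1}\min\Big\{\|c\|_1:\ c\in\mathbb Z_+^t,\ \sum_ic_ib_i=u\Big\},\qquad h(u)=\min\{d(u),\tfrac12\},$$
where an empty minimum is $\infty$. Both functions are subadditive. By injectivity,
$$d(b_i)=\frac1{t+1},\qquad d(r-b_i)=\frac{t-1}{t+1}\ge\frac12,\qquad d(r)=\frac t{t+1}.$$
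If $d(u)+d(r-u)<1$, the two representations add up to the all-ones vector, again by injectivity. Minimality then gives
$$u\in I,\quad d(u)+d(r-u)<1\quad\Longrightarrow\quad u\in\{0,b_1,\dots,b_t,r\}.\tag{1}$$

Set
$$\pi_u=\tfrac12+h(u)-h(r-u)\qquad(u\in I).$$
Conditions (NC1) and (RCO) hold. The inequality $\pi x\ge1$ is invalid, because $\sum_i\pi_{b_i}=t/(t+1)$.

By (1), at least one of $h(u)$ and $h(r-u)$ equals $1/2$ for each $u\in I$. Thus either $\pi_u=d(u)<1/2$, in which case we call $u$ *small*, or $\pi_u=1-h(r-u)\ge1/2$. It follows that
$$0\le\pi_u\le1-h(r-u),\qquad\text{and}\qquad\pi_u\le d(u)\ \text{ if }u\ne r.\tag{2}$$
For the last inequality, a vector $u\ne r$ that is not small has $d(u)\ge1/2$, and has $d(u)\ge1-d(r-u)$ by (1).

Now let $u=u_1+\dots+u_k$ with all these vectors in $I$ and $k\le t-1$. We check that $\sum_j\pi_{u_j}\ge\pi_u$.

*Case 1: At least two terms are not small.* Then $\sum_j\pi_{u_j}\ge1\ge\pi_u$.

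*Case 2: Exactly one term, say $u_1$, is not small.* Subadditivity of $h$ gives $h(r-u_1)\le h(r-u)+\sum_{j\ge2}\pi_{u_j}$. Hence $\sum_j\pi_{u_j}\ge1-h(r-u)\ge\pi_u$.

*Case 3: All terms are small.* Then $\sum_j\pi_{u_j}\ge d(u)$, and (2) settles the case $u\ne r$. If $u=r$ and $\sum_jd(u_j)<1$, then (1) shows that each $u_j$ is $0$ or some $b_i$. This gives $d(r)\le k/(t+1)$, a contradiction.

Finally, normalize as in [5]. Put $y_j=\pi_{-ne_j}/n\ge0$ and replace $\pi_u$ by $(\pi_u+y^Tu)/(1+y^Tr)$. This gives (NC2), and preserves subadditivity, (NC1), (RCO) and invalidity. ∎

**Proof of Theorem 1.3.** Clearly $k^{**}(m)\le k^*(m)$. The inequality $k^*(m)\le\tau(m)$ is the reduction used in [5], which we recall. Consider at least two vectors of $I$ with sum $r$. A smallest subcollection with at least two members and sum in $I$ has at most $\tau(m)$ members. Under $\tau(m)$-term subadditivity, replacing it by its sum does not increase the total $\pi$-value. Repeating this leaves the single vector $r$, which proves validity.

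If $\tau(m)=2$, we are done. Otherwise Lemma 3.1 gives $k^{**}(m)\ge\tau(m)$. ∎

## 4 A lower bound on $\tau(m)$

The following perturbation comes from [3, Section 3.1], where it is applied in two copies of the space and doubles the dimension. One copy suffices if the entries of each vector add up to zero.

**Lemma 4.1** *Let $u_1,\dots,u_t\in\{0,\pm1\}^m$, $t\ge2$, satisfy $\mathbf 1^Tu_i=0$ for all $i$. If their sum is zero and no nonempty proper subcollection has sum zero, then $\tau(m)\ge t$.*

**Proof.** The vectors $b_i=(1-1/t)u_i-(1/t)\mathbf 1$ lie in $[-1,1]^m$ and sum to $-\mathbf 1$. If $2\le|S|<t$, then $\sum_{i\in S}u_i$ is a nonzero integer vector whose entries add up to zero. One of its entries is thus at most $-1$. The same entry of $\sum_{i\in S}b_i$ is at most $-(1-1/t)-2/t<-1$. ∎

In [11], long minimal zero-sum sequences are obtained by replacing random entries of a Hadamard matrix by zeros. We use an explicit change of the same kind in Paley's circulant matrix [13], which also controls the column sums.

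**Theorem 4.2** *As $q\to\infty$ through the odd primes, $\tau(q+1)\ge(1/e-o(1))\,q^{(q-1)/2}$.*

**Proof.** Identify $\mathbb Z^q$ with the ring $\mathcal R=\mathbb Z[x]/(x^q-1)$. Let $\chi$ be the Legendre symbol modulo $q$, and put
$$\gamma=\sum_{j=1}^{q-1}\chi(j)x^j,\qquad\phi=\sum_{j=0}^{q-1}x^j,\qquad f=\gamma-x.$$
The coefficients of $f$ lie in $\{0,\pm1\}$ and add up to $-1$. The standard identity for quadratic Gauss sums gives $\gamma^2=\chi(-1)(q-\phi)$.

Multiplication by $f$ has absolute determinant
$$N=\prod_{\zeta^q=1}|f(\zeta)|=q^{(q-1)/2}\prod_{\zeta^q=1,\ \zeta\ne1}|1-\zeta/\gamma(\zeta)|>0.$$
Let $s_j=\sum_{\zeta\ne1}(\zeta/\gamma(\zeta))^j$. Since $\gamma(\zeta^a)=\chi(a)\gamma(\zeta)$, we have $s_1=1$ and $|s_2|=1/q$. Also $|s_j|\le q^{1-j/2}$ for all $j$. Expanding the logarithm of the last product gives $N=q^{(q-1)/2}\exp(-1+O(q^{-1/2}))$.

Since $\phi f=-\phi$, we have $\phi=0$ in $\mathcal R/(f)$. In this quotient, therefore, $x^2=\gamma^2=\chi(-1)q$ and
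$$x=x^{q+1}=(\chi(-1)q)^{(q+1)/2}.$$
Hence $\mathcal R/(f)$ is cyclic of order $N$, with generator 1.

Write $N=\sum_{j=0}^{q-1}z_jx^jf$ with $z_j\in\mathbb Z$. Take $N$ copies of $1$ and, for each $j$, $|z_j|$ copies of $-\operatorname{sgn}(z_j)x^jf$. This collection sums to zero. A zero-sum subcollection contains either $0$ or $N$ copies of $1$. The vectors $x^jf$ are linearly independent, so the subcollection is empty or is the whole collection.

The entries of each vector add up to $\pm1$. Append one coordinate to cancel this sum, and apply Lemma 4.1. ∎

**Corollary 4.3** *For all sufficiently large $m$, $\tau(m)\ge m^{m/2-m^{0.525}}$.*

**Proof.** Padding with zeros shows that $\tau$ is nondecreasing. By [2], the interval $[x-x^{0.525},x]$ contains a prime for all large $x$. Taking $x=m-1$ and applying Theorem 4.2 gives
$$\log\tau(m)\ge\tfrac12(m-m^{0.525})\log m-O(m^{0.525}).\qquad∎$$

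## 5 An upper bound on $\tau(m)$

The upper bound follows from a statement in which the cube is replaced by any compact subset of the unit ball.

**Theorem 5.1** *Let $m$ be sufficiently large. Let $v_1,\dots,v_t\in\mathbb B\subset\mathbb R^m$ have sum zero, and let $Q\subseteq\mathbb B$ be compact. If $t\operatorname{vol}(Q)\ge m^{33m^{4/5}}$, then there is a set $S$ with $2\le|S|\le t/m$ and $\sigma(S)\in Q-Q$.*

Write $V=\{1,\dots,t\}$, and suppose for a contradiction that
$$\sigma(S)\notin Q-Q\qquad\text{whenever }S\subseteq V,\ 2\le|S|\le t/m.\tag{3}$$

We will construct larger and larger sets $A\subseteq V$ such that $\Sigma(A)+Q$ has high density in a suitable region. By (3), such regions can be combined along a chain of subsets without overlap, so the density should grow in proportion to the size of $A$. Eventually it becomes impossibly large.

The difficulty is that different directions become accessible to subset sums at very different sizes. Section 5.2 adds any number of directions while nearly preserving the density. Section 5.3 adds a limited number of directions and also obtains the proportional growth.

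### 5.1 Coordinates, weights and gaps

Let $Z=\sum_i[-v_i,v_i]$. John's theorem [9], applied in the span of $Z$, gives an ellipsoid $\mathcal E$ centered at the origin with $\mathcal E\subseteq Z\subseteq\sqrt m\,\mathcal E$. Choose orthonormal coordinates along its axes, and let $a_j$ be its $j$th semiaxis divided by $\sqrt m$. We obtain
$$t\ge a_1\ge\dots\ge a_m\ge0,\qquad\prod_j[-a_j,a_j]\subseteq Z,\qquad\sum_{i\in V}|v_{ij}|\le ma_j.\tag{4}$$
Give index $i$ the *weight*
$$\omega_i=\frac1t+\sum_{j:\,a_j>0}\frac{|v_{ij}|}{a_j}.$$
Writing $\omega(S)$ for the total weight of $S$, we have
$$\omega(V)\le2m^2,\qquad|S|\le t\,\omega(S),\qquad\sum_{i\in S}|v_{ij}|\le a_j\,\omega(S).\tag{5}$$

Let $p_k$ be the projection on the first $k$ coordinates. We only use values of $k$ for which $a_1,\dots,a_k$ are positive. For $z\in\mathbb R^k$ put $\|z\|_a=\max_{j\le k}|z_j|/a_j$, with value 0 if $k=0$. A set $T$ is *$k$-light* if $\sum_{i\in T}|v_{ij}|\le a_j/4$ for all $j\le k$. Every set of weight at most $1/4$ is $k$-light.

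**Lemma 5.2** *If $T$ is $k$-light and $z\in\mathbb R^k$ has $\|z\|_a\le1/4$, then some $S\subseteq V\setminus T$ satisfies*
$$|p_k\sigma(S)-z|\le m,\qquad\omega(S)\le8m^2\|z\|_a.$$

**Proof.** By (4), $z$ is a combination of the vectors $p_kv_i$ with coefficients of absolute value at most $\|z\|_a$. Since $\sigma(V)=0$, we can shift these coefficients into $[0,2\|z\|_a]$. Dropping the terms in $T$ leaves a residual $z'$ with $\|z'\|_a\le\|z\|_a/2$. Iterating gives
$$z=\sum_{i\notin T}y_i\,p_kv_i,\qquad0\le y_i\le4\|z\|_a\le1.$$
Among all representations with $y\in[0,1]^{V\setminus T}$, choose an extreme point minimizing $\sum_i\omega_iy_i$. Its value is at most $8m^2\|z\|_a$, and it has at most $k$ fractional entries. Round these down. ∎

Call a number $w$ with $0<w\le m^{-7g^4}$ a *gap* if no $wa_j$ lies in the open interval $(1/G,G)$. For a gap $w$, there is a unique $k=k(w)$ such that
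$$a_j\ge G/w\quad(j\le k),\qquad a_j\le1/(Gw)\quad(j>k).\tag{6}$$
For integers $0\le s\le m/8$, put $P_s=m^5+sm^4$ and $\gamma_s=1/8-s/m$.

**Definition 5.3** *Let $w$ be a gap, let $k=k(w)$, and let $\delta>0$. Property $\mathcal D_s(w,\delta)$ holds if, for every $T$ with $\omega(T)\le\gamma_s$, there are $A\subseteq V\setminus T$ and $z\in\mathbb R^k$ such that $\omega(A)\le w$ and the set*
$$U=(\Sigma(A)+Q)\cap p_k^{-1}\big(z+[-P_s,P_s]^k\big)$$
*has volume at least $\delta(2P_s)^k$.*

By (5) and (6), the projection of $U$ on the last $m-k$ coordinates lies in $2\mathbb B$. Consequently,
$$\mathcal D_s(w,\delta)\quad\Longrightarrow\quad\delta\le e^{14}.\tag{7}$$

In the next two subsections, $w$ and $w'$ are gaps with $w'\ge G^2w$, and $s+1\le m/8$. We put
$$k=k(w),\qquad k'=k(w'),\qquad\ell=k'-k,$$
and write $p'$ for the projection on coordinates $k+1,\dots,k'$.

### 5.2 Adding any number of coordinates

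**Lemma 5.4** *Property $\mathcal D_s(w,\delta)$ implies $\mathcal D_{s+1}\big(w',\ \delta\exp(-3-8\ell^{2/3})\big)$.*

**Proof.** The case $k'=0$ is trivial. Given $T$ with $\omega(T)\le\gamma_{s+1}$, take $A,z,U$ from Definition 5.3. Write $\bar v_i=p_{k'}v_i$.

By Lemma 5.2, we can successively choose disjoint sets $F_1,\dots,F_{k'}$ outside $T\cup A$ with
$$|p_{k'}\sigma(F_j)-m^9e_j|\le m,\qquad\omega(F_j)\le8m^{11}w'/G.$$
Their union $F$ has $\omega(A\cup F)\le w'$, so the set to be avoided always has weight at most $1/4$. The zonotope $Y=\sum_{i\in F}[0,\bar v_i]$ contains the parallelepiped spanned by the vectors $p_{k'}\sigma(F_j)$. It therefore contains a ball of radius $m^8$.

Let $B\subseteq F$ index a basis $(\bar v_i)_{i\in B}$ of $\mathbb R^{k'}$, with absolute determinant $d_B$. We bound the number of points of $U$ in a coset of $\Lambda_B$. Choose an $\ell$-element set $B'\subseteq B$ maximizing $|\det(p'v_h)_{h\in B'}|$. By Cramer's rule, for $i\in B\setminus B'$ we have $p'v_i=\sum_{h\in B'}c_{ih}\,p'v_h$ with $|c_{ih}|\le1$. Let $\Pi$ be the half-open parallelepiped spanned by
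$$\bar v_h\quad(h\in B')\qquad\text{and}\qquad\bar v_i-\sum_{h\in B'}c_{ih}\bar v_h\quad(i\in B\setminus B').$$
It has volume $d_B$. Its translates by $p_{k'}\Lambda_B$ are disjoint, as one sees by first working modulo the span of the $\bar v_h$, $h\in B'$.

The first $k$ coordinates of a point of $\Pi$ have absolute value at most $\ell+k(\ell+1)\le m^2$. Its last $\ell$ coordinates lie in $\sum_{h\in B'}[0,p'v_h]$. Since $p_{k'}U\subseteq(z+[-P_s,P_s]^k)\times2\mathbb B$, Lemma 2.2 gives
$$\operatorname{vol}(p_{k'}U+\Pi)\le(2P_s+2m^2)^k\exp(1+8\ell^{2/3})\le(2P_s)^k\exp(2+8\ell^{2/3}).$$
The projection $p_{k'}$ is injective on each coset of $\Lambda_B$. A coset thus contains at most $\operatorname{vol}(p_{k'}U+\Pi)/d_B$ points of $U$, and so
$$\mu_B(U)\ge\delta\,d_B\exp(-2-8\ell^{2/3}).$$
The volume formula for zonotopes states that $\sum_Bd_B=\operatorname{vol}(Y)$. By Lemma 2.4, the set $W=U+\Sigma(F)$ has
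$$\operatorname{vol}(W)\ge\delta\operatorname{vol}(Y)\exp(-2-8\ell^{2/3}).$$
Moreover, $W\subseteq\Sigma(A\cup F)+Q$, and $p_{k'}W$ lies in a translate of $Y+m^6\mathbb B$. Lemma 2.3 with $P=P_{s+1}$ completes the proof. ∎

### 5.3 Adding few coordinates

**Lemma 5.5** *If $\ell\le g^4$ and $w\ge G/t$, then $\mathcal D_s(w,\delta)$ implies $\mathcal D_{s+1}\big(w',\ \delta\,(w'/w)\,m^{-10g^3}\big)$.*

**Proof.** Fix $T$ with $\omega(T)\le\gamma_{s+1}$, and put $\varepsilon=m^{-5}$. Whenever we select new indices in Steps 1–3, they are disjoint from $T$ and from all indices selected earlier.

*Step 1: Blocks.* We construct $N_0=\lfloor1/(m^6w)\rfloor$ sets, called *blocks*, each of weight at most $m^5w$. Their total weight is at most $1/m=\gamma_s-\gamma_{s+1}$, so $\mathcal D_s(w,\delta)$ remains applicable throughout.

To construct a block, take $A,z,U$ from Definition 5.3. Since $U$ is nonempty, $|z_j|\le wa_j+1+P_s\le2wa_j$ for $j\le k$. Lemma 5.2 gives a set $A'$ of weight at most $16m^2w$ with $|p_k\sigma(A')+z|\le m$.

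Next add two indices of weight at most $w$ each. They exist because at least $t/2$ indices have weight at most $4m^2/t\le w$, while at most $t/8$ indices are unavailable. The set built so far has weight at most $17m^2w$. By (5) and Lemma 5.2, we can add a set of weight at most $136m^4w$ that cancels its sum in the first $k$ coordinates, up to an error of length $m$.

Call the resulting block $L$, and put $U_L=\sigma(A')+U$. Using (5) and (6), we have
$$\omega(L)\le m^5w,\qquad|p_k\sigma(L)|\le m,\qquad|p'\sigma(S)|\le m^6/G\le\varepsilon\quad(S\subseteq L),\tag{8}$$
$$\operatorname{vol}(U_L)\ge\delta(2P_s)^k,\qquad p_kU_L\subseteq[-P_s-m,P_s+m]^k.\tag{9}$$
Every point of $U_L$ has the form $\sigma(S)+q$ with $q\in Q$, $S\subseteq L$ and $|L\setminus S|\ge2$.

*Step 2: Pieces.* For each $k<j\le k'$ and each sign, use Lemma 5.2 to choose $D_j^\pm$ with
$$|p_{k'}\sigma(D_j^\pm)\mp m^{-4}a_je_j|\le m,\qquad\omega(D_j^\pm)\le8m^{-2}.\tag{10}$$
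Let $E=\{i\in V:|p'v_i|>\varepsilon\}$. By (4) and (6),
$$|E|\le m^7/(Gw),\qquad\text{and hence}\qquad|E|\le a_j/16\quad(j\le k).\tag{11}$$
The unit ball of $\mathbb R^\ell$ can be covered by $(3/\varepsilon)^\ell$ balls of radius $\varepsilon$. We can therefore partition each $D_j^\pm$ into at most $m^{6\ell}$ nonempty *pieces*, within each of which the vectors $p'v_i$ differ by at most $2\varepsilon$. We take $D_j^\pm\setminus E$ as one piece if it is nonempty, so all other pieces lie in $E$.

*Step 3: Streams.* Regard each piece as a family of singletons, and regard the $N_0$ blocks as one more family. Call the members of these families *atoms*. For each family, with union $D$, we use Lemma 5.2 to choose a set $C$, also disjoint from $E$, such that
$$|p_k\sigma(D\cup C)|\le m,\qquad\omega(C)\le8m^2w\,|p_k\sigma(D)|/G.\tag{12}$$

We check that all these choices are possible. A piece $D\subseteq E$ has $|p_k\sigma(D)|\le|D|$. By (10), the piece $D=D_j^\pm\setminus E$ has $|p_k\sigma(D)|\le m+|D_j^\pm\cap E|$. Summing over all families gives
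$$\sum_D|p_k\sigma(D)|\le N_0m+2|E|+2m^2\le2/w.$$
Thus each target has $\|\cdot\|_a$-norm at most $2/G$, and the sets $C$ have total weight at most $m^3/G$. All selected indices, together with $T$, have weight at most $1/8+16/m+m^3/G\le3/16$. By (11), their union with $E$ is $k$-light, as required.

Call $X=D\cup C$ a *stream*. Let $N_X$ be its number of atoms, and put
$$c_X=\omega(X)/N_X,\qquad b_X=p'\sigma(X)/N_X.$$
Denote the stream of blocks by $X_0$, with parameters $c_0,b_0$. By (8) and (12), $c_0\le2m^5w$. For a stream coming from a piece, $|p_k\sigma(D)|\le N_X$, so (5), (6) and (12) give $|p'\sigma(C)|\le8m^3N_X/G^2$. Hence
$$|b_X|\le1+1/m\qquad(X\ne X_0).\tag{13}$$

For every stream $X$ and integer $0\le Z_X\le N_X$, there is a chain
$$\emptyset=X(0)\subset X(1)\subset\dots\subset X(Z_X)\subseteq X$$
in which each step adds one atom and some elements of $C$, and for which
$$\omega(X(Z_X))\le Z_Xc_X,\qquad|p_k\sigma(X(z))|\le11m^2,\qquad|p'\sigma(X(z))-zb_X|\le m^{-3}.\tag{14}$$
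To obtain it, use the norm $\max\{|p_kx|/(2m),|p'x|/(2\varepsilon)\}$ on the first $k'$ coordinates. Apply Lemma 2.1 separately to select $Z_X$ atoms and $\lfloor Z_X|C|/N_X\rfloor$ elements of $C$. Let $X(z)$ consist of the first $z$ selected atoms and the first $\lfloor z|C|/N_X\rfloor$ selected elements. In this norm, $\sigma(X(z))$ differs from $z\sigma(X)/N_X$ by at most $4m+1\le5m$. Together with (12), this proves (14).

*Step 4: Choosing streams to cancel $b_0$.* If $\ell=0$, take $\mathcal B_0=\mathcal B=\emptyset$ in what follows. Suppose that $\ell\ge1$, and put
$$\theta=w'/m^2,\qquad\Delta=\operatorname{diag}(a_{k+1},\dots,a_{k'}),\qquad u_X=\Delta^{-1}b_X/c_X.$$
By (5), $u_X\in[-1,1]^\ell$. Call a stream $X\ne X_0$ *usable* if $\omega(X)\ge w'$ and $c_X\le\theta$.

Consider the sum of $\omega(X)u_X=\Delta^{-1}p'\sigma(X)$ over the streams coming from one set $D_j^\pm$. We have the following estimates in the maximum norm.

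- By (10) and the weight bound on the sets $C$, the sum differs from $\pm m^{-4}p'e_j$ by at most $(mw'+m^3)/G$.
- Streams with $\omega(X)<w'$ contribute at most $m^{6\ell}w'\le m^{-g^4}$.
- Streams with $c_X>\theta$ have at most $1/\theta$ atoms altogether. By (13), they contribute at most $(2/\theta)(w'/G)=2m^2/G$.

The sum over the usable streams is therefore within $m^{-7}$ of $\pm m^{-4}p'e_j$. Since the weights add up to at most 1, this sum lies in the convex hull of $0$ and the usable $u_X$. By Carathéodory's theorem, at most $2\ell(\ell+1)\le m^2$ usable streams suffice to represent all $2\ell$ such sums. These streams satisfy
$$\max_X\eta^Tu_X\ge(m^{-4}-m^{-6})\|\eta\|_\infty\ge m^{-5}\|\eta\|_\infty\qquad\text{for all }\eta.$$

Apply Lemma 2.5 to them with $f=-\Delta^{-1}b_0$, noting that $\|f\|_\infty\le c_0$. Put $\mathcal C=\mathcal B_0\cup\mathcal B$. Let $\lambda_X=y_X/c_X$ on $\mathcal B_0$, and let $\lambda_X=0$ elsewhere. Then
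$$b_0+\sum_{X\in\mathcal C}\lambda_Xb_X=0,\qquad\lambda\ge0,\qquad\sum_{X\in\mathcal C}\lambda_Xc_X\le4m^{11}w,\qquad|\mathcal C\setminus\mathcal B|\le9g^3.\tag{15}$$
Put $H_X=\lceil\theta/c_X\rceil$ for $X\in\mathcal B$, and $H_X=1$ for $X\in\mathcal C\setminus\mathcal B$. Then $H_Xc_X\le2\theta$. By property 2 of Lemma 2.5, the parallelepiped
$$Y=\sum_{X\in\mathcal B}[0,H_Xb_X]$$
contains a ball of radius $\frac12\theta m^{-g-6}G/w'=\frac12m^{g-8}\ge m^8$.

*Step 5: Translating the sets $U_L$.* Put
$$M=\lfloor w'/(m^{12}w)\rfloor\ge w'/(m^{13}w),\qquad Z_X=\lfloor M\lambda_X\rfloor+H_X\quad(X\in\mathcal C).$$
By (15),
$$Mc_0+\sum_{X\in\mathcal C}Z_Xc_X\le(2m^5+4m^{11})wM+4\ell\theta\le w'.$$
In particular $Z_X\le N_X$, since $X$ is usable. Also $M\le N_0$. Take chains satisfying (14), of length $M$ in $X_0$ and of length $Z_X$ in each $X\in\mathcal C$. The union $A^*$ of their last members avoids $T$ and has weight at most $w'$. Let $L_h$ be the block added in passing from $X_0(h)$ to $X_0(h+1)$.

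Consider the pairs $(h,z)$ with $h\in\{0,\dots,M-1\}$, $z\in\mathbb Z^{\mathcal C}$, and
$$\xi_X:=z_X-h\lambda_X\in[0,H_X)\qquad(X\in\mathcal C).$$
There are $M\prod_{X\in\mathcal B}H_X$ such pairs, and each has $0\le z_X\le Z_X$. Define
$$S(h,z)=X_0(h)\cup\bigcup_{X\in\mathcal C}X(z_X),\qquad U(h,z)=\sigma(S(h,z))+U_{L_h}.$$
Each $U(h,z)$ lies in $\Sigma(A^*)+Q$. By (8), (9), (14) and (15),
$$p_kU(h,z)\subseteq[-P_{s+1},P_{s+1}]^k,\qquad p'U(h,z)\subseteq\sum_{X\in\mathcal C}\xi_Xb_X+2\mathbb B.\tag{16}$$

*Step 6: Bounding the overlap.* We claim that if two distinct pairs have $U(h,z)\cap U(h',z')\ne\emptyset$, then $|\xi_X-\xi'_X|\ge1$ for some $X\in\mathcal B$.

Suppose otherwise, and assume $h\le h'$. Then $|\xi_X-\xi_X'|<1$ on all of $\mathcal C$, since $H_X=1$ outside $\mathcal B$. If $h=h'$, this forces $z=z'$, so $h<h'$. Moreover,
$$z'_X-z_X=(h'-h)\lambda_X+\xi'_X-\xi_X>-1.$$
Hence $z\le z'$ and $S(h,z)\cup L_h\subseteq S(h',z')$. A common point of the two sets can be written as
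$$\sigma\big(S(h,z)\cup S\big)+q=\sigma\big(S(h',z')\cup S'\big)+q',$$
where $S\subseteq L_h$, $S'\subseteq L_{h'}$, $|L_h\setminus S|\ge2$ and $q,q'\in Q$. The first index set is contained in the second. Their difference has at least two and at most $tw'\le t/m$ elements, and its sum is $q-q'$. This contradicts (3) and proves the claim.

Now fix $x\in\mathbb R^m$. By the claim, the parallelepipeds $\sum_{X\in\mathcal B}[\xi_X,\xi_X+1)\,b_X$ belonging to pairs with $x\in U(h,z)$ are disjoint. By (16), they lie in
$$p'x+\sum_{X\in\mathcal B}[0,b_X]+\sum_{X\in\mathcal C\setminus\mathcal B}[0,-b_X]+2\mathbb B.$$
By (13), (15) and Lemma 2.2, this set has volume at most
$$\Gamma=(2m)^{9g^3}\exp(1+8\ell^{2/3}).$$
Thus $x$ belongs to at most $\Gamma/|\det(b_X)_{X\in\mathcal B}|$ of the sets $U(h,z)$. By (9), their union $W$ satisfies
$$\operatorname{vol}(W)\ge M\delta(2P_s)^k\operatorname{vol}(Y)/\Gamma.$$

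By (16), $p'W\subseteq Y+(2\ell+2)\mathbb B$. Apply Lemma 2.3 with the projection $p'$ and $P=P_{s+1}$. The first $k$ coordinates of $W$ already lie in $[-P_{s+1},P_{s+1}]^k$, and $(P_{s+1}/P_s)^k\le e$. We conclude that $A^*$ satisfies Definition 5.3 at stage $s+1$ with density
$$\frac{M\delta}{e^2\Gamma}\ge\delta\,\frac{w'}w\,m^{-10g^3}.\qquad∎$$

### 5.4 Choosing the gaps

**Proof of Theorem 5.1.** For integers $h\ge0$ put $w_h=G^{2h-1}/t$. For $h\ge1$, let *layer $h$* consist of the coordinates $j$ with
$$tG^{-2h}<a_j\le tG^{2-2h}.$$
Divide the positive integers into consecutive runs of length $g^2$. Keep the runs on which $w_h\le m^{-7g^4}$ throughout. The first run is kept, because $\operatorname{vol}(Q)\le1$ and hence $t\ge m^{33m^{4/5}}$. In each kept run, mark an index whose layer is smallest. The marked layers contain at most $m/g^2\le g^3$ coordinates altogether.

For each coordinate $j$ in a marked layer $h$, multiply that coordinate of all the $v_i$ and of $Q$ by $tG^{-2h}/a_j\in[G^{-2},1]$. Replace $a_j$ by $tG^{-2h}$. This preserves (3), (4), the zero sum and containment in $\mathbb B$. If $\nu$ is the original volume of $Q$, the new volume is at least $\nu G^{-2g^3}=\nu m^{-4g^4}$.

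Mark the index 0 as well. For every marked $h$, the number $w_h$ is now a gap. Consecutive marked gaps have ratio between $G^2$ and $G^{4g^2}=m^{8g^3}$, and the last marked gap is at least $m^{-7g^4-8g^3}$. Since $k(w_0)=0$, the choice $A=\emptyset$ shows that $\mathcal D_0(w_0,\nu m^{-4g^4})$ holds.

Move from $w_0$ to the next marked gap by Lemma 5.4. Then repeat the following rule until the last marked gap is reached.

- If moving to the next marked gap increases $k$ by more than $g^4$, make that move by Lemma 5.4.
- Otherwise, use Lemma 5.5 to move to the farthest marked gap at which the increase is at most $g^4$. The lemma applies because the current gap is at least $w_1=G/t$.

After the first move, any two consecutive moves increase $k$ by more than $g^4$. The number $J$ of moves is therefore at most $2m/g^4+2\le2g+2\le m/8$.

A move that increases $k$ by $\ell$ multiplies the ratio $\delta/w$ by at least $m^{-10g^3}\exp(-8\ell^{2/3})$, whichever lemma is used. By concavity, the sum of $\ell^{2/3}$ over all moves is at most $J^{1/3}m^{2/3}\le g^4$. Since $1/w_0\ge t$, the final density is at least
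$$t\nu\cdot m^{-4g^4}\cdot m^{-7g^4-8g^3}\cdot m^{-10g^3(2g+2)}e^{-8g^4}\ \ge\ t\nu\,m^{-32g^4}.$$
As $t\nu\ge m^{33m^{4/5}}$ and $g^4=(1+o(1))m^{4/5}$, this exceeds $e^{14}$ for large $m$, contradicting (7). ∎

**Corollary 5.6** *For all sufficiently large $m$, $\tau(m)\le m^{m/2+34m^{4/5}}$.*

**Proof.** Let $b_1,\dots,b_t\in[-1,1]^m$ have sum $r\in[-1,1]^m$, with $t>m^{m/2+34m^{4/5}}$. Put
$$\alpha=(1+1/m)\sqrt m,\qquad v_i=\frac{b_i-r/t}{\alpha},\qquad Q=\frac{1-1/m}{2\alpha}[-1,1]^m.$$
The $v_i$ lie in $\mathbb B$ and sum to zero. Also $Q\subseteq\mathbb B$ and $\operatorname{vol}(Q)\ge m^{-m/2}/9$. Theorem 5.1 gives a set $S$ with $2\le|S|\le t/m$ and $\|\alpha\sigma(S)\|_\infty\le1-1/m$. Therefore
$$\Big\|\sum_{i\in S}b_i\Big\|_\infty\le1-\frac1m+\frac{|S|}t\le1,$$
and the collection is not minimal. ∎

Theorem 1.4 follows from Theorem 1.3 and Corollaries 4.3 and 5.6.

## 6 Conclusions

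For $k\ge2$, $k$-term subadditivity and (NC1) guarantee validity for all $m$-row MEPs exactly when $k\ge\tau(m)$. Adding complementarity and the remaining normalization conditions does not lower this threshold. Its value is $m^{m/2+O(m^{4/5})}$, so it agrees with Hadamard's determinant bound up to a subexponential factor.

The estimates are asymptotic and do not determine $\tau(4)$. Their error terms also differ. Theorem 4.2 gives $\tau(m)=\Omega(m^{m/2-1})$ when $m-1$ is prime, and we do not know whether $\tau(m)\le m^{m/2+O(1)}$.

## References

[1] N. Alon and V. H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *Journal of Combinatorial Theory A* **79**, 133–160 (1997).

[2] R. C. Baker, G. Harman and J. Pintz, The difference between consecutive primes, II, *Proceedings of the London Mathematical Society* **83**, 532–562 (2001).

[3] K. Buchin, J. Matoušek, R. A. Moser and D. Pálvölgyi, Vectors in a box, *Mathematical Programming* **135**, 323–335 (2012).

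[4] S. Dash, R. Fukasawa and O. Günlük, On a generalization of the master cyclic group polyhedron, *Mathematical Programming* **125**, 1–30 (2010).

[5] S. Dash, R. Fukasawa and O. Günlük, The master equality polyhedron with multiple rows, IBM Research Report RC24746 (2009).

[6] R. E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications* **2**, 451–558 (1969).

[7] V. S. Grinberg and S. V. Sevastyanov, The value of the Steinitz constant, *Funktsional. Anal. i Prilozhen.* **14**, 56–57 (1980).

[8] B. Han, Prescribing the shortest trade in a simple game, arXiv:2612.39748 (2026).

[9] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, 187–204 (1948).

[10] D. J. Kleitman and K. J. Winston, Forests and score vectors, *Combinatorica* **1**, 49–54 (1981).

[11] S. Kuhlmann, T. Oertel and N. Wengiel, Davenport constants of high-dimensional integer sets, arXiv:2611.14140 (2026).

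[12] OpenAI, The Euclidean Steinitz–Bergström theorem, preprint, github.com/openai/math (2026).

[13] R. E. A. C. Paley, On orthogonal matrices, *Journal of Mathematics and Physics* **12**, 311–320 (1933).

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press (2014).
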